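# Learning Chordal Markov Networks with a Single Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kangas, Niinimäki, and Koivisto (NIPS 2014) that a maximum-score chordal Markov network on $n$ vertices can be found in $\mathrm{O}(4^n)$ time, including its explicit time and space bounds for every limit on the clique size. The idea is to let junction trees contain redundant nodes, which do not affect the score. An optimal tree can then be taken apart by inspecting only its root and the root's children. This gives one recurrence that is efficient as it stands. The proof is self-contained, uses one table in place of three, and halves the bound on the number of operations.

## 1 Introduction

Score-based learning of a *chordal Markov network* asks for a chordal graph that best fits the given data. The problem is NP-hard already for treewidth 2 [1]. Exact methods have been developed using constraint satisfaction [2], integer linear programming [3], and branch and bound [4].

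Kangas, Niinimäki, and Koivisto [5, Theorem 7] obtained a worst-case guarantee by dynamic programming. For $n$ vertices and cliques of size at most $w$, put

$$N=\sum_{i=0}^{w}\binom{n}{i}3^{n-i},\qquad M=\sum_{i=0}^{w}\binom{n}{i}2^{n-i}.$$

They showed that $6N$ operations on reals and storage for $3M$ reals suffice to find an optimal junction tree. Their proof has three stages. It first defines *recursive partition trees* and shows, by an induction in each direction, that these are exactly the rooted junction trees. It then derives a recurrence that ranges over a root clique, a partition of the remaining vertices, and a separator for each part. As this recurrence is too expensive to evaluate, it is finally factored into three mutually recursive functions. The algorithm was later extended to averaging and sampling [6], but we are not aware of a simpler proof of the bound.

Here, we replace the three stages by a cancellation lemma and one case analysis. We do not require the nodes of the tree to be *maximal* cliques until the very end. This frees us to split the root into two copies, or to change it by a single vertex, and one of these steps always applies. No characterization of junction trees is needed, and no maximization over partitions or separators arises. The resulting algorithm uses $3N$ operations and a table of $M$ reals.

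The ingredients have close precedents. Indexing subproblems by two disjoint sets, and splitting the second set in two, are taken from Kangas et al. [5]. Our three steps correspond to the node types of *nice tree decompositions* [7], which Korhonen and Parviainen [8] used to learn bounded-treewidth Bayesian networks in $3^n n^{w+\mathrm{O}(1)}$ time. Maximizing over subsets by deleting one element at a time is familiar from Bayesian network learning [9], and Ding et al. [10] exchange one clique vertex at a time in a recurrence for restricted $k$-trees. Contracting nested bags is folklore. Our contribution is to show that these devices give the full theorem by a direct argument, which relies on no result from these works.

We state the problem in Section 2, prove the theorem in Section 3, and close with a comment on where the simplification comes from.

## 2 The problem of finding an optimal junction tree

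Fix a set $V$ of $n$ *vertices* and a width bound $1\le w\le n$. The input consists of a *local score* $p(A)$ for every $A\subseteq V$ with $|A|\le w$. The local scores appear as denominators and are taken to be positive. Otherwise they are arbitrary; in particular, $p(\varnothing)$ need not be $1$. We abbreviate $A\cup\{v\}$ to $A+v$ and $A\setminus\{v\}$ to $A-v$.

A *decomposition* over $W\subseteq V$ is a finite tree whose nodes carry sets of at most $w$ vertices, called *bags*, such that the union of the bags is $W$ and the *junction property* holds:

(**JP**) For each vertex, the nodes whose bags contain it form a connected subtree.

Equivalently, the intersection of two bags lies in every bag on the path between them. Bags may be empty, nested, or repeated. We refer to a node by its bag when no confusion can arise. The *score* of a decomposition $\mathcal T$ is

$$s(\mathcal T)=\prod_{\text{nodes }A}p(A)\Big/\prod_{\text{edges }AB}p(A\cap B).$$

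A *junction tree* of width at most $w$ is a decomposition in which no node's bag is contained in that of another node. The task is to find such a junction tree over $V$ with the largest score.

This is the problem solved by Kangas et al. [5]. The bags of the solution are the maximal cliques of the learned chordal graph; see Lauritzen [11] for this interpretation.

## 3 Redundant bags and dynamic programming

We first show that it makes no difference whether we optimize over junction trees or over all decompositions. We then derive a recurrence for the latter and count the cost of evaluating it.

### 3.1 Redundant bags

**Lemma 1.** *If two adjacent nodes of a decomposition have bags $A\subseteq B$, then contracting them into one node with bag $B$ gives a decomposition over the same set with the same score. A decomposition with no such pair is a junction tree.*

*Proof.* The new bag is $A\cup B$, so the contraction preserves JP and the union of the bags. It removes the factor $p(A)$ from the numerator of the score and the equal factor $p(A\cap B)$ from the denominator. Any other neighbor $D$ of $A$ satisfies $D\cap B\subseteq A\subseteq B$ by JP. Hence $D\cap B=D\cap A$, and the remaining factors are unchanged.

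For the second claim, suppose $A\subseteq B$ for two distinct nodes. By JP, $A$ is contained in its neighbor on the path to $B$, so a contractible pair exists. $\square$

Thus repeated contraction turns any decomposition into a junction tree of the same score. In particular, only finitely many scores occur.

### 3.2 The recurrence

Let $\mathcal T$ be a decomposition rooted at a node with bag $C$. Pairing each other node with the edge from its parent, we write the score relative to the root as

$$q(\mathcal T)=\frac{s(\mathcal T)}{p(C)}=\prod_{A\to B}\frac{p(B)}{p(A\cap B)},\tag{1}$$

where $A\to B$ runs through the edges, directed from parent to child.

**Definition 1.** A *state* is a pair $(C,U)$ of disjoint subsets of $V$ with $|C|\le w$. A *tree for* $(C,U)$ is a rooted decomposition over $C\cup U$ with root bag $C$. Let $f(C,U)$ be the maximum of $q(\mathcal T)$ over all trees for $(C,U)$.

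The maximum exists: only finitely many scores occur, and attaching the singletons of $U$ to $C$ gives at least one tree. Attaching an empty root to a junction tree does not change its score. So, by Lemma 1, *an optimal tree for $(\varnothing,V)$ contracts to an optimal junction tree over $V$*.

**Lemma 2.** *We have $f(C,\varnothing)=1$, and for $U\ne\varnothing$,*

$$
f(C,U)=\max\begin{cases}
f(C,R)\,f(C,U\setminus R) & \text{for } \varnothing\ne R\subsetneq U, & (\textbf{split})\\[4pt]
f(C-v,\,U) & \text{for } v\in C, & (\textbf{drop})\\[4pt]
\dfrac{p(C+v)}{p(C)}\,f(C+v,\,U-v) & \text{for } v\in U, \text{ if } |C|<w. & (\textbf{add})
\end{cases}\tag{2}
$$

*Proof.* We first show that every candidate on the right is attained by a tree for $(C,U)$. Take optimal trees for the states that appear in the candidate. For a split, identify the two roots. JP holds because the two trees share only the vertices of $C$, and by (1) their values multiply. For a drop or an add, place a new root $C$ above the old root. JP holds because each vertex of $C$ is either in the old root or absent from the old tree. The new edge contributes to (1) the factor $1$ for a drop and $p(C+v)/p(C)$ for an add.

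For the converse, let $\mathcal T$ be an optimal tree for $(C,U)$ with the fewest nodes. Every child of the root contains a vertex of $U$, as otherwise Lemma 1 would contract it into the root. If $U=\varnothing$, the root is therefore the only node, and $f(C,\varnothing)=1$. If $U\neq\varnothing$, the root has a child, and we find a candidate that is at least $q(\mathcal T)$. There are three cases.

(**Split**) *The root has at least two children.* Let $\mathcal T_1$ consist of the root and the subtree of one child, and $\mathcal T_2$ of the root and the subtrees of the other children. Both contain a vertex of $U$. No vertex of $U$ occurs in both, since JP would put it in $C$. So they are trees for $(C,R)$ and $(C,U\setminus R)$ for some $\varnothing\ne R\subsetneq U$, and

$$q(\mathcal T)=q(\mathcal T_1)\,q(\mathcal T_2)\le f(C,R)\,f(C,U\setminus R).$$

(**Drop**) *The root has a single child $D$, and $C\not\subseteq D$.* Pick $v\in C\setminus D$. By JP, $v$ occurs only in the root. Deleting it gives a tree for $(C-v,U)$ and changes no factor in (1). Thus $q(\mathcal T)\le f(C-v,U)$.

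(**Add**) *The root has a single child $D$, and $C\subseteq D$.* Pick $v\in D\cap U$. Then $C+v\subseteq D$, so $|C|<w$, and inserting $v$ into the root gives a tree $\mathcal T'$ for $(C+v,U-v)$. The only change in (1) is that the factor $p(D)/p(C)$ becomes $p(D)/p(C+v)$. Thus

$$q(\mathcal T)=\frac{p(C+v)}{p(C)}\,q(\mathcal T')\le\frac{p(C+v)}{p(C)}\,f(C+v,U-v).\qquad\square$$

### 3.3 Time and space bounds

We use the cost model of Kangas et al. [5]. A *basic operation* is a comparison or an arithmetic operation on two reals, and storage is the number of reals held at one time.

**Theorem 3.** *For every $1\le w\le n$, an optimal junction tree over $V$ of width at most $w$ can be computed from the local scores with at most $3N=3\sum_{i=0}^{w}\binom ni3^{n-i}$ basic operations. At most $2M=2\sum_{i=0}^{w}\binom ni2^{n-i}$ reals are stored, the input included.*

*Proof.* Every state on the right of (2) has a smaller value of $|C|+2|U|$ than the state on the left. We tabulate $f$ in increasing order of this quantity and record a maximizing choice for each state. Following these choices from $(\varnothing,V)$, the constructions in the first paragraph of the proof of Lemma 2 build an optimal tree, which we contract to an optimal junction tree. Only the tabulation operates on reals.

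Counting by the size of $C$ shows that there are $M$ states and that $\sum 2^{|U|}=N$. Here and below, sums run over all states. We store the $M$ table entries, one intermediate value, and the input. The input has fewer than $M$ values, one for each state of the form $(C,\varnothing)$. This gives the storage bound.[^1]

Including the comparison with the best candidate so far, a split costs two operations, a drop one, and an add three. Since $R$ and $U\setminus R$ give the same candidate, we evaluate at most $2^{|U|-1}$ splits. A state therefore costs at most $2^{|U|}+|C|+3|U|$ operations.

The map $(C,U,v)\mapsto(C-v,U+v,v)$ injects the states with a marked vertex in the first set into the states with a marked vertex in the second set. Hence $\sum|C|\le\sum|U|$. As $2u\le 2^u$ for all integers $u\ge0$, the total cost is at most

$$\sum\big(2^{|U|}+4|U|\big)\le 3\sum 2^{|U|}=3N.\qquad\square$$

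*Remark* 1. With no width restriction, $N=4^n$ and $M=3^n$. If $w\le n/4$, consecutive terms of $N$ have ratio $(n-i)/(3i+3)\ge1$ for $i<w$, so $N\le(w+1)\binom nw3^{n-w}$. We thus recover both the $\mathrm O(4^n)$ and the $\mathrm O\big(3^{n-w}\binom nw w\big)$ bound of Kangas et al.

*Remark* 2. The $\mathrm O(4^n)$ bound also covers the bookkeeping on a random access machine with sets stored as bit vectors. As in [5, Remark 2], place the state $(C,U)$ at address $t(C)+2t(U)$, where $V=\{1,\dots,n\}$ and $t(A)=\sum_{a\in A}3^{a-1}$. With $t$ tabulated, a lookup takes constant time. Each step of (2) only lowers ternary digits, so the table can be filled in order of address. The traceback has depth at most $2n$, and the sets $U$ at any one depth are disjoint. It therefore builds a tree of $\mathrm O(n^2)$ nodes, which is contracted in polynomial time.

## 4 Concluding remarks

We have derived the theorem of Kangas et al. directly from the junction property, for all widths and with smaller constants. If every bag must be a maximal clique, a recursion has to keep cliques and separators apart and enforce proper inclusions between them. By Lemma 1, the score does not need this distinction. A clique, a separator, and every set in between can all serve as the root bag, so a single function describes them all. The base of the exponential bound remains $4$, and it is due to the splits alone: the drops and adds take only $\mathrm O(n3^n)$ operations in total.

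[^1]: The recorded choices are vertices or vertex sets, not reals. Charging each of them as one real still keeps the total within the original bound of $3M$.
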